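\documentclass[11pt,reqno,a4paper]{amsart}
\usepackage{amsmath,amsthm,amssymb}
\allowdisplaybreaks

\newtheorem{thm}{Theorem}[section]
\newtheorem{lem}[thm]{Lemma}
\theoremstyle{remark}
\newtheorem{rem}[thm]{Remark}

\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\eps}{\varepsilon}
\newcommand{\ip}[2]{\langle #1,#2\rangle}

\title[The mean in the inflated variance model]{On the optimal estimation of the mean in the inflated variance model}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
In the inflated variance model, a fraction $\eps$ of the observations keep the mean and the shape of the others but have arbitrarily large variances. For a symmetric shape, classical robust estimators have no bias. For an unknown skewed shape with $r\geq2$ moments, the available guarantee is the one for arbitrary outliers, with a bias of order $\eps^{1-1/r}$. We show that, for shapes with a bounded density, the minimax error for the mean in dimension $d$ has the exact order
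\[
\sqrt{d/n}+(\eps d/n)^{\frac{r-1}{2r}}+\eps^{r-1},
\]
and we also find its dependence on the confidence level. The rate is attained, without knowledge of $\eps$, by means of bounded score functions which are fitted to the shape and are unbiased at every scale. No fixed bounded monotone score improves on $\eps^{1-1/r}$. The last term of the rate reflects a failure of identifiability: a change in a centered shape can imitate a translation of the observations exactly. We also obtain an asymptotically normal estimator under a condition on $\eps$ whose order cannot be improved.
\end{abstract}

\maketitle

\section{Introduction}

Let $X_1,\ldots,X_n$ be independent observations with a common mean $\mu$ and a common shape $F$. In the inflated variance model, which goes back to Tukey (1960), the deviation of the $k$-th observation from $\mu$ is multiplied by a factor $\sigma_k\geq1$ with a small probability $p_k$. Berckmoes and Molenberghs (2015) studied this model for a general $F$ with finite variance. They gave conditions on $p_k$ and $\sigma_k$ under which the sample mean stays consistent and exactly or approximately asymptotically normal. When the $\sigma_k$ are too large, the standard advice, which they recall, is to turn to a robust estimator.

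This advice works well if $F$ is symmetric. An odd score function then has expectation zero at every scale, so that the estimator of Huber (1964) has no bias. The recent theory of estimating a common mean under unknown variances likewise assumes normal or symmetric observations (Liang and Yuan 2020; Pensia, Jog, and Loh 2022; Devroye, Lattanzi, Lugosi, and Zhivotovskiy 2023; Compton and Valiant 2024; Han, Shetty, and Shkrob 2026). Devroye et al.\ (2023, section 6) name the case without symmetry as a challenge.

If $F$ is skewed, truncation moves the mean, by an amount which depends on the unknown scale of each observation. The best guarantee known to us then comes from treating the inflated observations as arbitrary outliers. For a contaminated fraction $\eps$ and a bounded $r$-th moment, this gives an error of order $\sqrt{d/n}+\eps^{1-1/r}$ in dimension $d$, which is optimal for arbitrary outliers (Minsker 2018; Lugosi and Mendelson 2021; Oliveira, Orenstein, and Rico 2025; Oliveira, Rico, and Thompson 2026). Faster rates are known when the outliers are translates of a \emph{known} distribution (Kotekal and Gao 2025; Diakonikolas, Iakovidis, Kane, and Liu 2026). It is natural to ask whether anything can be gained from a common shape which is neither known nor symmetric.

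We answer this question by determining the minimax rate. If the one-dimensional marginals of $F$ have a bounded $r$-th moment and a bounded density, then the smallest error which can be guaranteed with probability $1-e^{-\lambda}$ has the order
\begin{equation}\label{eq:rate}
\rho=\sqrt{\frac{d+\lambda}{n}}+\left(\eps\,\frac{d+\lambda}{n}\right)^{\frac{r-1}{2r}}+\eps^{r-1}
\end{equation}
(Theorems \ref{thm:upper} and \ref{thm:minimax}). The constants do not depend on the dimension, there is no bound on the $\sigma_k$, and the estimator does not use $\eps$. On the real line, with finite variance and fixed confidence, the rate is
\[
n^{-1/2}+(\eps/n)^{1/4}+\eps\qquad\text{instead of}\qquad n^{-1/2}+\sqrt{\eps}.
\]
For $r>2$ the bias $\eps^{r-1}$ is even smaller than the bias of order $\eps$ which arbitrary outliers force when the shape is known to be normal.

A new estimator is needed for this, because every M-estimator with a fixed bounded monotone score has a maximal bias of order at least $\eps^{1-1/r}$ (Theorem \ref{thm:M}). On the other hand, the bias cannot be removed altogether, since $\mu$ is not identifiable, even for nearly normal shapes and a known distribution of the inflation factors (Theorem \ref{thm:nonid}). Nor can the density condition simply be dropped (Theorem \ref{thm:atoms}). Finally, if $n\eps^{r-1}\to0$, a second step yields an estimator which is asymptotically equivalent to the mean of the uncontaminated sample (Theorem \ref{thm:AN}).

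Section 2 fixes the model and the notation. Section 3 introduces the score functions on which the estimator is based and proves a stability theorem for them. The estimator is analyzed in section 4, and the matching lower bounds are proved in section 5. In section 6 we return to the example of Berckmoes and Molenberghs, and section 7 lists some remaining problems.

\section{Formal framework}

Let $\xi$ denote a standard normal variable or vector and $\varphi$ its density. Fix
\[
r\geq2,\qquad B>\int_{\R}|x|^r\varphi(x)\,dx,\qquad K>(2\pi)^{-1/2},\qquad A\geq1 .
\]
Let $\cF$ be the class of distributions on $\R$ with mean $0$, absolute $r$-th moment at most $B$, and a density bounded by $K$. The restrictions on $B$ and $K$ ensure that the standard normal law satisfies both bounds strictly. Let $\cF_d$ be the class of laws of random vectors $Z$ in $\R^d$ such that the law of $\ip{u}{Z}$ is in $\cF$ for every unit vector $u$. The letters $c$ and $C$ denote positive constants which depend only on $r,B,K,A$ and may change from line to line.

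We observe
\[
X_k=\mu+S_kZ_k,\qquad k=1,\ldots,n,
\]
where $\mu\in\R^d$, the $Z_k$ have law $F\in\cF_d$, the scale $S_k$ equals $\sigma_k\in[1,\infty[$ with probability $p_k\in[0,1]$ and equals $1$ otherwise, and all $S_k$ and $Z_k$ are independent. None of $F$, $p_k$, $\sigma_k$ is known. We say that the contamination has \emph{level at most $\eps$} if
\[
\frac1n\sum_{k=1}^n p_k1_{\{\sigma_k>A\}}\leq\eps .
\]
For $d=A=1$ and $F$ of variance one, this is the model of Berckmoes and Molenberghs (2015), with $\eps$ bounding the average probability of contamination. Taking $A>1$ and $p_k=1$ covers heteroskedastic samples in which all but $\eps n$ of the scales lie anywhere in $[1,A]$.

For $\lambda\geq2$, the \emph{minimax error} $R_n(\eps,\lambda)$ is the infimum of all $x>0$ for which some estimator $\widehat\mu$ satisfies
\[
\PP[|\widehat\mu-\mu|>x]\leq e^{-\lambda}
\]
for all $\mu\in\R^d$, all $F\in\cF_d$, and all contaminations of level at most $\eps$. Here $|\cdot|$ is the Euclidean norm. We put
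\[
v=\sqrt{(d+\lambda)/n},
\]
so that (\ref{eq:rate}) reads $\rho=v+(\eps v^2)^{(r-1)/(2r)}+\eps^{r-1}$. The first term dominates for $\eps\leq v^{2/(r-1)}$, the third for $\eps\geq v^{2/(2r-1)}$, and the second in between.

\section{Balanced scores}

In this section $d=1$. We write $x_+$ and $x_-$ for the positive and negative parts of $x$. For $G\in\cF$ and $W\sim G$, we define the \emph{balanced score}
\[
\psi_G(x)=\E\left[\min(x_+W_-,1)-\min(x_-W_+,1)\right],
\]
and we put $m_G=\E[W_+]=\E[W_-]$. If $W$ were a random sign, $\psi_G$ would be a multiple of Huber's score. In general, the left tail of $G$ decides how positive values are truncated, and the right tail how negative values are truncated.

\begin{lem}\label{lem:score}
Let $F,G\in\cF$ and $Z\sim F$.
\begin{enumerate}
\item The function $\psi_G$ is Lipschitz and nondecreasing, with $\psi_G(0)=0$ and $\psi_G(\infty)-\psi_G(-\infty)=1$. Moreover, $c\leq m_G\leq C$, and $m_G-C|x|\leq\psi_G'(x)\leq m_G$ almost everywhere.
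\item $\E[\psi_F(Z/t)]=0$ for all $t>0$.
\item $|\E[\psi_G(Z/t)]|\leq B^2t^{-r}$ for all $t>0$.
\end{enumerate}
\end{lem}

\begin{proof}
The limits of $\psi_G$ are $\PP[W<0]$ and $-\PP[W>0]$. Its derivative is $\E[W_-;xW_-<1]$ for $x>0$ and $\E[W_+;|x|W_+<1]$ for $x<0$. This lies between $m_G-|x|\E[W^2]$ and $m_G$. Since $\PP[|W|\leq x]\leq2Kx$, we have $2m_G=\E|W|\geq1/(4K)$. This proves (1).

With $Z$ and $W$ independent,
\[
\E[\psi_G(Z/t)]=\E[\min(Z_+W_-/t,1)]-\E[\min(Z_-W_+/t,1)].
\]
If $G=F$, exchanging $Z$ and $W$ gives (2). In general $\E[Z_+W_-]=m_Fm_G=\E[Z_-W_+]$. As $\min(y,1)=y-(y-1)_+$, the difference is at most $\E[(|ZW|/t-1)_+]\leq t^{-r}\E|ZW|^r$ in absolute value, which gives (3).
\end{proof}

By (2), the true mean solves a bounded estimating equation, whatever the scales are. This equation involves the unknown $F$. We must therefore show that a wrong location cannot solve the corresponding equations with the help of a wrong shape $G$.

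Fix $F,G\in\cF$ and a probability measure $H$ on $[1,\infty[$, and put
\[
\eta=H(]A,\infty[),\qquad \Psi(\Delta,t)=\int\E\left[\psi_G\left(\frac{sZ-\Delta}{t}\right)\right]dH(s).
\]
The function $\Psi$ is continuous, and it is nonincreasing in $\Delta$.

\begin{lem}\label{lem:shift}
For all $\Delta\in\R$ and $t>0$,
\begin{equation}\label{eq:lip}
|\Psi(\Delta,t)-\Psi(0,t)|\leq\min(K|\Delta|,1).
\end{equation}
If $|\Delta|\leq1$, then also
\begin{equation}\label{eq:slope}
\left|t\Psi(\Delta,t)-t\Psi(0,t)+m_G\Delta\right|\leq C(\eta+1/t)|\Delta| .
\end{equation}
\end{lem}

\begin{proof}
Since $\psi_G$ is monotone with total variation one, the function $|\psi_G((x-\Delta)/t)-\psi_G(x/t)|$ is bounded by $1$ and has integral $|\Delta|$. For $s\geq1$ the density of $sZ$ is bounded by $K$, and (\ref{eq:lip}) follows. By Lemma \ref{lem:score}(1), for $|\Delta|\leq1$ the quantity
\[
-t\,\partial_\Delta\Psi(\Delta,t)=\int\E\left[\psi_G'\left(\frac{sZ-\Delta}{t}\right)\right]dH(s)
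\]
lies between $(1-\eta)m_G-C(A\,\E|Z|+1)/t$ and $m_G$. Integration gives (\ref{eq:slope}).
\end{proof}

Arbitrary outliers could contribute as much as $\eta$ to $\Psi(0,t)$. The next lemma uses the common shape to multiply this bound by the size of $\Psi(0,\cdot)$ itself. We write $\|\cdot\|$ for the supremum norm on $]0,\infty[$.

\begin{lem}\label{lem:key}
Let $j=\lceil r\rceil$, $T\geq2$, and $\eta T\leq1$. Then there is a $t\in[T,A^jT]$ such that
\[
|\Psi(0,t)|\leq C\left(T^{-r}+\eta\|\Psi(0,\cdot)\|\right).
\]
\end{lem}

\begin{proof}
On the bounded continuous functions on $]0,\infty[$, consider the operators
\[
Ug(t)=\int_{[1,A]}g(t/s)\,dH(s),\qquad Vg(t)=\int_{]A,\infty[}g(t/s)\,dH(s).
\]
They commute and have norms $1-\eta$ and $\eta$. Put $f(t)=\E[\psi_G(Z/t)]$ and $\Psi_0=\Psi(0,\cdot)$. Then $\|f\|\leq1$ and $\Psi_0=(U+V)f$. The identity
\[
U^j-(-V)^j=\sum_{i=0}^{j-1}U^{j-1-i}(-V)^i\,(U+V)
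\]
shows that $\|U^jf\|\leq j\|\Psi_0\|+\eta^j$. Now evaluate
\[
U^j\Psi_0=U^{j+1}f+VU^jf
\]
at the point $A^jT$. The first term on the right only involves values of $f$ on $[T/A,\infty[$, so Lemma \ref{lem:score}(3) gives
\[
|U^j\Psi_0(A^jT)|\leq B^2A^rT^{-r}+j\eta\|\Psi_0\|+\eta^{j+1}.
\]
Here $\eta^{j+1}\leq T^{-r}$. The number $U^j\Psi_0(A^jT)$ is $(1-\eta)^j\geq2^{-j}$ times an average of $\Psi_0$ over $[T,A^jT]$. By continuity, this average is a value of $\Psi_0$ on that interval.
\end{proof}

\begin{thm}\label{thm:stab}
Let $\alpha,\beta>0$ and $\Delta\in\R$, and suppose that
\[
|\Psi(\Delta,t)|\leq\alpha\min(1,1/t)+\beta\qquad\text{for all }t>0 .
\]
Then
\[
\min(|\Delta|,1)\leq C\left(\alpha+\beta^{1-1/r}+\eta^{r-1}\right).
\]
\end{thm}

\begin{proof}
Put $\Delta_*=\min(|\Delta|,1)$. By (\ref{eq:slope}) and monotonicity in $\Delta$, there is a constant $t_0\geq2$ such that
\begin{equation}\label{eq:sep}
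|\Psi(\Delta,t)-\Psi(0,t)|\geq c\Delta_*/t\qquad\text{if }t\geq t_0\text{ and }\eta\leq1/t_0 .
\end{equation}
Let $T=\min(c_1/\eta,\beta^{-1/r})$, where the constant $c_1\leq1$ is chosen below. If $T<t_0$, then $\eta$ or $\beta$ is bounded below by a constant, and the assertion is trivial. Otherwise take $t$ from Lemma \ref{lem:key}. By (\ref{eq:lip}), $\|\Psi(0,\cdot)\|\leq\alpha+\beta+C\Delta_*$. Hence, by (\ref{eq:sep}),
\[
\frac{c\Delta_*}{T}\leq|\Psi(\Delta,t)|+|\Psi(0,t)|\leq\frac{\alpha}{T}+\beta+CT^{-r}+C\eta(\alpha+\beta+\Delta_*),
\]
with constants that do not depend on $c_1$. Multiply by $T$ and use $\eta T\leq c_1$. For $c_1$ small, the term with $\Delta_*$ on the right can be absorbed on the left, so that
\[
\Delta_*\leq C(\alpha+\beta T+T^{1-r}).
\]
It remains to note that $\beta T\leq\beta^{1-1/r}$ and $T^{1-r}\leq C\eta^{r-1}+\beta^{1-1/r}$.
\end{proof}

\section{Consistency and asymptotic normality}

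We return to a general dimension $d$. For $\theta\in\R^d$, a unit vector $u$, $G\in\cF$, and $t>0$, put
\[
M_n(\theta,u,G,t)=\frac1n\sum_{k=1}^n\psi_G\left(\frac{\ip{u}{X_k-\theta}}{t}\right),
\]
and let $M(\theta,u,G,t)$ be its conditional expectation given $S_1,\ldots,S_n$. From now on $H$ is the empirical distribution of the $S_k$, so that $\eta$ is the fraction of scales exceeding $A$. If $\Psi$ is formed with $G$ and with the law of $\ip{u}{Z_1}$, then
\begin{equation}\label{eq:MPsi}
M(\theta,u,G,t)=\Psi(\ip{u}{\theta-\mu},t).
\end{equation}

We use three standard facts. Let $Y_1,\ldots,Y_m$ be independent random vectors, let $\mathcal G$ be a pointwise separable class of functions, and put
\[
N=\sup_{g\in\mathcal G}\Big|\sum_k\big(g(Y_k)-\E[g(Y_k)]\big)\Big| .
\]
The constants in the following statements are absolute.
\begin{itemize}
\item[(E1)] If $\mathcal G$ is a VC-subgraph class of index at most $k_0$ with envelope $\bar g$, then $\E N\leq C(k_0\sum_k\E[\bar g(Y_k)^2])^{1/2}$. This is symmetrization and Dudley's bound, combined with van der Vaart and Wellner (1996, Theorem 2.6.7).
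\item[(E2)] If $\mathcal G=\{w(\ip{u}{\cdot}):|u|=1\}$ with $w$ $1$-Lipschitz and $w(0)=0$, then $\E N\leq4(\sum_k\E|Y_k|^2)^{1/2}$. This is symmetrization and contraction (Ledoux and Talagrand 1991, Theorem 4.12).
\item[(E3)] If $|g|\leq b$ and $\sum_k\mathrm{Var}[g(Y_k)]\leq\Sigma$ for all $g\in\mathcal G$, then $N\leq C(\E N+\sqrt{\Sigma x}+bx)$ with probability at least $1-e^{-x}$. This is Talagrand's inequality (Massart 2000, Theorem 4).
\end{itemize}

\begin{lem}\label{lem:dev}
Suppose that the contamination has level at most $\eps$ and that $v\leq1$. Put $\bar\eps=2(\eps+v^2)$. There is a constant $C_1$ such that, with probability at least $1-e^{-\lambda}$, we have $\eta\leq\bar\eps$ and, for all $\theta,u,G,t$,
\[
|M_n(\theta,u,G,t)-M(\theta,u,G,t)|\leq C_1v\left(\min(1,1/t)+\sqrt{\bar\eps}\right).
\]
\end{lem}

\begin{proof}
We may take $\mu=0$. We exclude four events, each of probability at most $e^{-2\lambda}\leq e^{-\lambda}/4$. Since $n\eta$ is a sum of independent indicators, $\E[e^{n\eta}]\leq e^{2n\eps}$. Thus $\{\eta>\bar\eps\}$ is the first of these events.

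Now condition on scales with $\eta\leq\bar\eps$. Let $I=\{k:S_k\leq A\}$ and let $J$ be its complement. For $k\in I$ we have $\E[\ip{u}{X_k}^2]\leq C$ and $\E|X_k|^2\leq Cd$. For a function $g$ on $\R$ put
\[
N_I(g)=\sup_{|u|=1}\Big|\sum_{k\in I}\big(g(\ip{u}{X_k})-\E[g(\ip{u}{X_k})]\big)\Big|,
\]
and define $N_J(g)$ in the same way. A \emph{ramp} of length $\ell>0$ is a function $g(y)=\min((y-y_0)_+/\ell,1)$ with $y_0\in\R$.

\emph{Step 1.} A ramp is an average of indicators of half-lines. Apply (E1) and (E3) to the half-spaces of $\R^d$, and use $|J|\leq n\bar\eps$ and $\lambda\leq nv^2$. Outside two further events, all ramps satisfy
\begin{equation}\label{eq:half}
N_I(g)\leq Cnv,\qquad N_J(g)\leq Cnv\sqrt{\bar\eps}.
\end{equation}

\emph{Step 2.} Put $w_b(y)=\min(y_+,b)$. We claim that, outside a fourth event,
\begin{equation}\label{eq:clip}
N_I(w_b)\leq Cnv\qquad\text{for all }b\in[0,1/v].
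\end{equation}
Choose $0=b_0<\cdots<b_l=1/v$ successively such that
\[
\sum_{k\in I}\E\left[\big(w_{b_{i+1}}(|X_k|)-w_{b_i}(|X_k|)\big)^2\right]\leq n,
\]
with equality except possibly in the last step. As $\sum_i(w_{b_{i+1}}(y)-w_{b_i}(y))^2\leq y^2$, we have $l\leq Cd$.

Fix $i$. By (E2), $\E[N_I(w_{b_i})]\leq C\sqrt{nd}$. The functions $(w_b-w_{b_i})(\ip{u}{\cdot})$, with $b\in[b_i,b_{i+1}]$ and $|u|=1$, have the envelope $(w_{b_{i+1}}-w_{b_i})(|\cdot|)$. Their subgraphs are Boolean combinations of three half-spaces of $\R^{d+1}$, so their VC index is at most $Cd$. Thus (E1) gives
\[
\E\Big[\sup_{b_i\leq b\leq b_{i+1}}N_I(w_b)\Big]\leq C\sqrt{nd}.
\]
Apply (E3) to this supremum, with $\Sigma=Cn$, the uniform bound $1/v$, and $x=2\lambda+\log l\leq Cnv^2$. A union bound over $i$ proves (\ref{eq:clip}).

\emph{Step 3.} We have
\[
1_{\{y>1/v\}}\leq2v\,(w_{1/v}-w_{1/(2v)})(y)\leq1_{\{y>1/(2v)\}} .
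\]
By (\ref{eq:clip}) and Chebyshev's inequality, for every $u$ the number of $k\in I$ with $|\ip{u}{X_k}|>1/v$ is therefore at most $Cnv^2$, and so is its expectation. Let $g$ be a ramp of length $\ell$, and let $\bar y$ be the point of $[-1/v,1/v]$ nearest to $y$. Then $|g(y)-g(\bar y)|\leq1_{\{|y|>1/v\}}$, and $\ell(g(\bar y)-g(0))$ is a sum of four functions $\pm w_b(\pm y)$ with $b\in[0,1/v]$. Hence $N_I(g)\leq Cnv(1/\ell+v)$. Together with (\ref{eq:half}), this gives
\[
N_I(g)+N_J(g)\leq Cnv\left(\min(1,1/\ell)+\sqrt{\bar\eps}\right).
\]

\emph{Step 4.} Up to an additive constant, $y\mapsto\psi_G((y-\ip{u}{\theta})/t)$ is the average over $W\sim G$ of ramps of length $t/|W|$. Since $\E[\min(1,|W|/t)]\leq C\min(1,1/t)$, the lemma follows.
\end{proof}

We now define the estimator. Put
\[
\Gamma_n(\theta)=\sup_{|u|=1}\ \inf_{G\in\cF}\ \sup_{t>0}\ \big(|M_n(\theta,u,G,t)|-C_1v\min(1,1/t)\big),
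\]
and let $\widehat\mu_n$ be a point with $\Gamma_n(\widehat\mu_n)\leq\inf\Gamma_n+1/n$. It depends on $\lambda$ and on $r,B,K,A$, but not on $\eps$. For a measurable version one lets $\theta,u,G,t$ run through countable dense sets, with total variation as the distance on $\cF$. By (\ref{eq:lip}), this does not affect what follows.

The estimator looks for a point about which every projection of the sample is balanced by some admissible shape. It is thus related to estimators which minimize a measure of asymmetry (Schuster and Narvarte 1973), to the balance finding of Compton and Valiant (2024), and to minimum distance estimation in general (Donoho and Liu 1988). The reduction to projections is standard; see Lugosi and Mendelson (2021).

\begin{thm}\label{thm:upper}
There is a constant $\eps_0\in\,]0,1[$ with the following property. If $\lambda\geq2$, $v\leq\eps_0$, $F\in\cF_d$, and the contamination has level at most $\eps\leq\eps_0$, then
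\[
\PP\left[|\widehat\mu_n-\mu|>C\rho\right]\leq e^{-\lambda}.
\]
\end{thm}

\begin{proof}
We work on the event of Lemma \ref{lem:dev}. If $G$ is the law of $\ip{u}{Z_1}$, then $M(\mu,u,G,t)=0$ for all $t$ by Lemma \ref{lem:score}(2). Hence $\Gamma_n(\mu)\leq C_1v\sqrt{\bar\eps}$. Since $1/n\leq v\sqrt{\bar\eps}$, it follows that for every $u$ there is a $G\in\cF$ with
\begin{equation}\label{eq:fit}
|M(\widehat\mu_n,u,G,t)|\leq2C_1v\min(1,1/t)+Cv\sqrt{\bar\eps}\qquad\text{for all }t>0 .
\end{equation}
By (\ref{eq:MPsi}) and Theorem \ref{thm:stab},
\[
\min(|\ip{u}{\widehat\mu_n-\mu}|,1)\leq C\left(v+(\bar\eps v^2)^{\frac{r-1}{2r}}+\bar\eps^{\,r-1}\right)\leq C\rho,
\]
where the last step uses $r\geq2$. For $\eps_0$ small the right-hand side is less than $1$, and we take the supremum over $u$.
\end{proof}

In particular, with $\lambda\to\infty$ slowly, $\widehat\mu_n$ is weakly consistent as soon as $\eps\to0$ and $d/n\to0$.

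\begin{rem}
The same estimator also withstands arbitrary outliers. If a further fraction $\eps'\leq\eps_0$ of the observations is replaced by arbitrary values, then $M_n$ changes by at most $\eps'$. This adds $2\eps'$ to the right-hand side of (\ref{eq:fit}), and the error bound becomes $C(\rho+(\eps')^{1-1/r})$.
\end{rem}

\begin{rem}
For bounded shapes the bias disappears. Let $d=A=1$ and replace $\cF$ by its subclass of laws on $[-b,b]$, allowing the constants to depend on $b$. In the proof of Lemma \ref{lem:key} we then have $f(t)=0$ for $t\geq b^2$, and $U$ is multiplication by $1-\eta$. For $\eta\leq1/4$ this gives $\|f\|\leq2\|\Psi_0\|$, and hence $|\Psi_0(T)|\leq2\eta\|\Psi_0\|$ for $T\geq b^2$. For small $\eta$, the proof of Theorem \ref{thm:stab} with $T=\max(t_0,b^2)$ now yields $\Delta_*\leq C(\alpha+\beta)$. So the error is at most $Cv$, even if a small fixed fraction of the variances is inflated arbitrarily.
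\end{rem}

For asymptotic normality we take $d=A=1$ and a contamination of level at most $\eps_n$, where
\begin{equation}\label{eq:ANcond}
n\eps_n^{r-1}\to0 .
\end{equation}
This allows us to choose $T_n$ and $\lambda_n$ with
\[
T_n^{r-1}/\sqrt n\to\infty,\qquad T_n^2\eps_n\to0,\qquad\lambda_n\to\infty,\qquad\lambda_n\leq\min(T_n,\sqrt n).
\]
Compute $\widehat\mu_n$ with $\lambda=\lambda_n$, and let $\widehat G$ attain the infimum in $\Gamma_n(\widehat\mu_n)$ for $u=1$ up to $1/n$. Let $\widetilde\mu_n$ be a zero of the function $\theta\mapsto M_n(\theta,1,\widehat G,T_n)$, which is continuous and nonincreasing and takes both signs.

\begin{thm}\label{thm:AN}
Let $d=A=1$, fix $F\in\cF$, and assume (\ref{eq:ANcond}). Then, whatever the $\sigma_k$ are,
\[
\sqrt n\,(\widetilde\mu_n-\mu)=\frac1{\sqrt n}\sum_{k=1}^nZ_k+o_{\PP}(1)\ \stackrel{w}{\rightarrow}\ N(0,\mathrm{Var}[Z_1]).
\]
\end{thm}

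\begin{proof}
Take $\mu=0$, write $T=T_n$ and $m=m_{\widehat G}$, and form $\Psi$ with $F$ and $\widehat G$. Markov's inequality gives $\eta=O_{\PP}(\eps_n)$, and (\ref{eq:ANcond}) gives $\rho=O(v)$. By (\ref{eq:fit}), which holds for $\widehat G$, together with (\ref{eq:lip}) and Theorem \ref{thm:upper}, we have $\|\Psi(0,\cdot)\|=O_{\PP}(v)$. As $A=1$, Lemma \ref{lem:key} applies with $t=T$, and
\[
T|\Psi(0,T)|=O_{\PP}\left(T^{1-r}+\eps_nT\sqrt{\lambda_n/n}\right)=o_{\PP}(n^{-1/2}).
\]
By (\ref{eq:slope}), uniformly in $|\theta|\leq1$,
\begin{equation}\label{eq:drift}
T\,M(\theta,1,\widehat G,T)=-m\theta\,(1+o_{\PP}(1))+o_{\PP}(n^{-1/2}).
\end{equation}

Next we expand $T(M_n-M)$, uniformly in $G\in\cF$ and $|\theta|\leq1$. By (E1) for half-lines, the indices with $S_k>1$ contribute $O_{\PP}(T\sqrt{\eps_n/n})=o_{\PP}(n^{-1/2})$. For the other indices we use
\begin{align*}
T\psi_G(x/T)=m_Gx&-\E\big[|W|\,(x-T/|W|)_+;W<0\big]\\
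&+\E\big[|W|\,(-x-T/|W|)_+;W>0\big]
\end{align*}
with $x=Z_k-\theta$. Let $Q(y)$ be the supremum, over $b\geq y$ and both signs, of
\[
\Big|\frac1n\sum_{k:S_k=1}\big((\pm Z_k-b)_+-\E[(\pm Z_k-b)_+]\big)\Big| .
\]
By (E1), $\E[Q(y)]\leq Cn^{-1/2}(\E[(|Z_1|-y)_+^2])^{1/2}$. Distinguishing between $|W|\leq\sqrt T$ and $|W|>\sqrt T$, we see that the two nonlinear terms contribute at most
\[
CQ(\sqrt T-1)+CT^{-1/2}Q(-1)=o_{\PP}(n^{-1/2}).
\]
The linear term contributes $m_Gn^{-1}\sum_{S_k=1}Z_k=m_G\overline Z_n+o_{\PP}(n^{-1/2})$, where $\overline Z_n$ is the mean of all $Z_k$. With (\ref{eq:drift}) we obtain, uniformly in $|\theta|\leq1$,
\[
T\,M_n(\theta,1,\widehat G,T)=m\big(\overline Z_n-\theta\,(1+o_{\PP}(1))\big)+o_{\PP}(n^{-1/2}).
\]
Since $m\geq c$ and the left-hand side is monotone on $\R$, each of its zeros equals $\overline Z_n+o_{\PP}(n^{-1/2})$.
\end{proof}

The order in (\ref{eq:ANcond}) is sharp. If $n\eps_n^{r-1}\to\infty$, then Theorem \ref{thm:minimax} below shows that no estimator is $\sqrt n$-consistent uniformly over the model.

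\section{Lower bounds}

In this section the scales are independent copies of a random variable $S\geq1$ with $\PP[S>1]\leq\eps$. This is legitimate. Take $p_k=\PP[S>1]$ and draw the $\sigma_k$ independently from the law of $S$ given $S>1$. Each draw is a contamination of level at most $\eps$, and a bound on an error probability which holds for every draw also holds on average.

We begin with the failure of identifiability. Let $e_1$ be the first basis vector of $\R^d$.

\begin{thm}\label{thm:nonid}
Let $0<\eps\leq1$. There are a random variable $S\geq1$ with $\PP[S>1]\leq\eps$ and distributions $F_\delta\in\cF_d$, $|\delta|\leq c\eps^{r-1}$, such that, for $Z_\delta\sim F_\delta$ independent of $S$,
\[
SZ_\delta\quad\text{has the same law as}\quad\delta e_1+SZ_0 .
\]
All $F_\delta$ have the same covariance matrix, and each is a mixture in which a normal distribution has weight at least $1-\eps^r$.
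\end{thm}

\begin{proof}
Put $L=2/\eps$ and $q=1/L$. On $L^1(\R^d)$ consider the isometries
\[
Df(x)=L^{-d}f(x/L),\qquad\tau_yf(x)=f(x-ye_1),
\]
which satisfy $\tau_yD=D\tau_{qy}$.

\emph{Step 1: the scales.} Write $(q)_m=\prod_{i=1}^m(1-q^i)$. Euler's identities (Gasper and Rahman 2004, section 1.3) state that, for $|z|\leq1$,
\[
h(z):=\prod_{i\geq1}\frac1{1-q^iz}=\sum_{m\geq0}\frac{q^mz^m}{(q)_m},\qquad\frac1{h(z)}=\sum_{j\geq0}\frac{(-1)^jq^{j(j+1)/2}z^j}{(q)_j}.
\]
Both series converge absolutely, so we may substitute $D$ for $z$. Let
\[
\PP[S=L^m]=\frac{q^m}{(q)_m\,h(1)},\qquad m\geq0 .
\]
Then $\PP[S>1]=1-1/h(1)\leq2q=\eps$. If $Z$ has density $f$, then $SZ$ has density $h(D)f/h(1)$. Given a density $f_0$, we therefore put
\[
f_\delta=h(D)^{-1}\tau_\delta\,h(D)f_0 .
\]
We have to choose $f_0$ so that $f_\delta$ is the density of a member of $\cF_d$. Multiplying the two series gives $f_\delta=\sum_{k\geq0}D^kg_k$, where
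\[
g_k=\sum_{j+m=k}\frac{(-1)^jq^{j(j+1)/2+m}}{(q)_j(q)_m}\,\tau_{q^m\delta}f_0 .
\]
For $j+m=k$ we have
\[
\prod_{0\leq i\leq k,\ i\neq m}(q^m-q^i)=(-1)^mq^{m(m-1)/2+mj}(q)_m(q)_j .
\]
Hence, for $\delta\neq0$,
\begin{equation}\label{eq:dd}
g_k=(-\delta)^kq^{k(k+1)/2}\,[\delta,q\delta,\ldots,q^k\delta]\,\tau_yf_0,
\end{equation}
where the bracket denotes the divided difference of order $k$ in the variable $y$.

\emph{Step 2: the shape $f_0$.} Let $\omega_0$ be the density of a vector with independent coordinates, of which the first has density $1/(\pi\cosh x)$ and the others are standard normal. Put
\[
\omega=(1-L^{-r-1})\sum_{m\geq0}L^{-m(r+1)}D^m\omega_0 .
\]
This is a density with
\begin{equation}\label{eq:omega}
\omega_0\leq2\omega,\qquad D\omega\leq L^{r+1}\omega .
\end{equation}
Its one-dimensional marginals have densities and $r$-th moments bounded by $C$. For a small constant $\kappa_0\leq1$, let
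\[
\kappa=\kappa_0L^{-r},\qquad f_0=(1-\kappa)\varphi+\kappa D\omega .
\]
For real $x$ and complex $|z|\leq1$, both $|1/\cosh(x+z)|$ and $|e^{-(x+z)^2/2}|$ are at most $C/\cosh x$. Let $\partial$ denote differentiation in the first coordinate, and let $y$ be real with $|y|\leq1/2$. By Cauchy's estimates, $|\tau_y\partial^k\varphi|$ and $|\tau_y\partial^k\omega_0|$ are at most $C2^kk!\,\omega_0$. Dilating and summing, we get
\[
|\tau_y\partial^kD\omega|\leq C2^kk!\,L^{-k}D\omega\qquad(k\geq0).
\]
The case $k=0$, applied to $\pm y$, shows that $cD\omega\leq\tau_yD\omega\leq CD\omega$. For $k\geq1$, (\ref{eq:omega}) gives
\begin{equation}\label{eq:der}
|\tau_y\partial^kf_0|\leq C2^kk!\,\omega .
\end{equation}
None of these constants depends on $\kappa_0$.

\emph{Step 3: positivity.} Let $0<|\delta|\leq\gamma L^{1-r}$ with $\gamma\leq1/4$. By (\ref{eq:dd}), (\ref{eq:der}), and the mean value theorem for divided differences,
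\[
|g_k|\leq C(2|\delta|)^kq^{k(k+1)/2}\omega\qquad(k\geq1).
\]
Moreover $D^k\omega\leq L^{(k-1)(r+1)}D\omega$. Collecting the powers of $L$, we find
\[
\sum_{k\geq1}|D^kg_k|\leq C\sum_{k\geq1}(2\gamma)^kL^{-r-(k-1)(k-2)/2}D\omega\leq C\gamma L^{-r}D\omega .
\]
As $g_0=\tau_\delta f_0$, taking $\gamma=c\kappa_0$ with $c$ small yields
\begin{equation}\label{eq:mix}
f_\delta=(1-\kappa)\tau_\delta\varphi+\kappa\omega_\delta,\qquad0\leq\omega_\delta\leq CD\omega .
\end{equation}

\emph{Step 4: moments.} The domination in Step 3 allows us to integrate polynomials of degree at most two term by term. Let $s^2=\int x_1^2f_0$. The integrals of $1$, $x_1$, $x_1^2$ against $\tau_yf_0$ are $1$, $y$, $s^2+y^2$, and a divided difference of order $k$ annihilates polynomials of lower degree. So (\ref{eq:dd}) gives $\int f_\delta=1$ and
\begin{align*}
\int x_1f_\delta&=\delta-L\delta q=0,\\
\int x_1^2f_\delta&=s^2+\delta^2-L^2\delta q(\delta+q\delta)+L^4\delta^2q^3=s^2 .
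\end{align*}
The integrals of the remaining monomials of degree one or two against $\tau_yf_0$ do not depend on $y$, so they are the same for $f_\delta$ and $f_0$. Thus $f_\delta$ is a centered density with the covariance matrix of $f_0$. By (\ref{eq:mix}), the suprema of its marginal densities and its marginal $r$-th moments exceed those of $\varphi$ by at most $C\kappa_0$. For $\kappa_0$ small it therefore belongs to $\cF_d$.
\end{proof}

The pairs $(\mu,F)=(0,F_\delta)$ and $(\delta e_1,F_0)$ produce the same observations. Consequently, at a fixed positive level of contamination, no estimator is consistent for all shapes in $\cF_d$ and all sequences $(\sigma_k)_k$.

For the other two terms of (\ref{eq:rate}) we need a version of the usual packing and two-point arguments.

\begin{lem}\label{lem:test}
Let $v\leq1$ and $\delta>0$. Suppose that for each $u\in\R^d$ with $|u|\leq1$ we are given the law $P_u$ of $\delta u+SZ$, where the law of $Z$ is in $\cF_d$ and may depend on $u$, and $\PP[S>1]\leq\eps$. If there is a probability measure $P_*$ with $\chi^2(P_u,P_*)\leq v^2/50$ for all $u$, then $R_n(\eps,\lambda)\geq\delta/4$.
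\end{lem}

\begin{proof}
Otherwise there is an estimator for which the events $E_u=\{|\widehat\mu-\delta u|<\delta/4\}$ satisfy $P_u^n(E_u)\geq1-e^{-\lambda}$.

If $\lambda<2d$, take a $1/2$-separated set of $2^d$ points in the unit ball. The corresponding events are disjoint, and the Cauchy--Schwarz inequality gives $P_u^n(E_u)^2\leq e^{nv^2/50}P_*^n(E_u)$. Summing, we get $2^d(1-e^{-2})^2\leq e^{3d/50}$, which is false.

If $\lambda\geq2d$, take a unit vector $u$. The squared Hellinger distance $\int(\sqrt{dP_u}-\sqrt{dP_{-u}})^2$ is at most $4v^2/50$, so the affinity of $P_u$ and $P_{-u}$ is at least $1-v^2/25\geq e^{-2v^2/25}$. Le Cam's inequality gives
\[
2e^{-\lambda}\geq P_u^n(E_u^c)+P_{-u}^n(E_u)\geq\tfrac12e^{-4nv^2/25}\geq\tfrac12e^{-6\lambda/25},
\]
which is false for $\lambda\geq2$.
\end{proof}

\begin{thm}\label{thm:minimax}
For all $d\geq1$ and $\lambda\geq2$ with $v\leq\eps_0$, and all $\eps\in[0,\eps_0]$,
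\[
c\rho\leq R_n(\eps,\lambda)\leq C\rho .
\]
\end{thm}

\begin{proof}
The upper bound is Theorem \ref{thm:upper}. Lemma \ref{lem:test} with $S=1$ and $Z=\xi$, for which $\chi^2\leq e^{\delta^2}-1$, gives $R_n\geq cv$. Now let $\eps>0$. Theorem \ref{thm:nonid} gives $R_n\geq c\eps^{r-1}$, because $e^{-\lambda}<1/2$.

Put $L=(\eps v^2)^{-1/(2r)}\geq1$. It remains to show that $R_n\geq cL^{1-r}$. If $\eps L>2$, this follows from $R_n\geq c\eps^{r-1}$, so assume that $\eps L\leq2$. We hide a rare component of the shape among the inflated observations. Let $\kappa=\kappa_0L^{-r}$ and $\delta=\kappa L$, and for $|u|\leq1$ let
\begin{equation}\label{eq:Zu}
Z_u=\begin{cases}\xi-\delta u&\text{with probability }1-\kappa,\\ L(\xi+u)-\delta u&\text{with probability }\kappa.\end{cases}
\end{equation}
This vector is centered. Its marginal densities are bounded by $(2\pi)^{-1/2}$, and its marginal $r$-th moments exceed those of $\xi$ by at most $C\kappa_0$. So its law is in $\cF_d$ for $\kappa_0$ small. Let $\PP[S=L^m]=\pi_m$, where $\pi_0=1-\eps$ and $\pi_m=\eps2^{-m}$ for $m\geq1$. Let $P_u$ be the law of $X=\delta u+SZ_u$, and $P_*$ that of $S\xi$.

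Give an observation with $S=L^m$ the label $m$, except that the label is $m+1$ when the second case of (\ref{eq:Zu}) occurs. Revealing the labels can only increase the $\chi^2$-divergence. With respect to the product of counting measure and the standard normal law, the pair $(m,X/L^m)$ formed with the label $m$ has density $\pi_m$ under $P_*$, and density
\[
(1-\kappa)\pi_m\ell_m+\kappa\pi_{m-1}\ell_m'
\]
under $P_u$. Here $\pi_{-1}=0$, and $\ell_m$ and $\ell_m'$ are the normal likelihood ratios of the shifts $-\delta(1-L^{-m})u$ and $(1-\delta(L^{-1}-L^{-m}))u$. We have $\ell_0=1$ and, for $m\geq1$,
\[
\int(\ell_m-1)^2\varphi\leq e^{\delta^2}-1\leq2\delta^2,\qquad\int(\ell_m')^2\varphi\leq e .
\]
It follows that
\[
\chi^2(P_u,P_*)\leq3\Big(2\eps\delta^2+\kappa^2+e\kappa^2\sum_{m\geq1}\frac{\pi_{m-1}^2}{\pi_m}\Big)\leq C\kappa^2\Big(\eps L^2+\frac1\eps\Big)\leq C\kappa_0^2v^2,
\]
where the last step uses $\eps L\leq2$ and $L^{-2r}=\eps v^2$. For $\kappa_0$ small, Lemma \ref{lem:test} gives $R_n\geq\delta/4=cL^{1-r}$.
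\end{proof}

\begin{rem}
For $d=1$, each of the three lower bounds compares two shapes with the same variance, which is within $C\kappa_0$ of $1$. After rescaling, Theorem \ref{thm:minimax} therefore also holds if $F$ is known to have variance one.
\end{rem}

The next result shows that the score has to be adapted to the shape. Its hypothesis holds whenever the population estimating equation has a root within distance $b$ of the mean throughout the model.

\begin{thm}\label{thm:M}
Let $\psi:\R\to\R$ be bounded, nondecreasing, and not constant. Let $b>0$ and $0<\eps<1$, and suppose that
\[
\E[(1-\eps)\psi(Z-b)+\eps\psi(\sigma Z-b)]\leq0\leq\E[(1-\eps)\psi(Z+b)+\eps\psi(\sigma Z+b)]
\]
for all $\sigma\geq1$ and all $Z$ with law in $\cF$. Then $b\geq c\eps^{1-1/r}$, where $c$ does not depend on $\psi$.
\end{thm}

\begin{proof}
We may assume that $\psi(\infty)-\psi(-\infty)=1$ and $2b\leq\kappa_0$. In (\ref{eq:Zu}), choose $L\geq1$ such that $\delta=2b$. Then $\kappa\leq Cb^{r/(r-1)}$. The hypothesis for $\sigma=1$ and $u=\mp1$ gives $\E[\psi(\xi+b)]\leq\kappa$ and $\E[\psi(\xi-b)]\geq-\kappa$.

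Now let $Z$ have a law in $\cF$ with density at most $2\varphi$. Then $\E[\psi(Z+b)-\psi(Z-b)]\leq4\kappa$, and the hypothesis for $\sigma=1$ shows that $|\E[\psi(Z\pm b)]|\leq4\kappa$. Letting $\sigma\to\infty$, we obtain
\[
\eps\,\big|\psi(-\infty)+\PP[Z>0]\big|\leq4\kappa .
\]
Apply this to the densities $\varphi$ and $(1+g)\varphi$, where $g$ is a fixed odd function with small supremum norm, $\int xg\varphi=0$, and $\int_0^\infty g\varphi\neq0$. Subtraction gives $\eps\leq C\kappa\leq Cb^{r/(r-1)}$.
\end{proof}

Finally, over all shapes with variance one, the common shape brings no gain in rate: the error $\sqrt\eps$ of the model with arbitrary outliers cannot be avoided.

\begin{thm}\label{thm:atoms}
For $0<\eps<1$ there are independent random variables $Z$ and $S\geq1$, with $\E[Z]=0$, $\E[Z^2]=1$, and $\PP[S>1]=\eps$, such that $\sqrt\eps+SZ$ and $-\sqrt\eps+S(-Z)$ have the same law.
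\end{thm}

\begin{proof}
Let $Z=-\sqrt\eps$ with probability $1/(1+\eps)$ and $Z=1/\sqrt\eps$ otherwise. Put $s_0=1$ and $s_{m+1}=s_m/\eps+2$, and let $\PP[S=s_m]=(1-\eps)\eps^m$. For $m\geq1$, the variable $1+SZ/\sqrt\eps$ takes each of the values $\pm(s_m-1)$ with probability $\eps^m(1-\eps)/(1+\eps)$, and otherwise it is zero. Hence it is symmetric.
\end{proof}

\section{Example}

Berckmoes and Molenberghs (2015, Theorem 5.1) consider
\[
p_k=pk^{-a},\qquad\sigma_k^2=s^2k^b,
\]
with $0<p<1$ and $s>1$. Their first open question concerns the case $b\geq1$, $a<b$, in which the inflated observations dominate the variance. We compare the estimators when, in addition, $a<1$, so that the number of inflated observations grows like a power of $n$.

\begin{thm}\label{thm:example}
Let $d=A=1$, let $F\in\cF$ have variance one, and let $0<a<1\leq b$.
\begin{enumerate}
\item The error of the sample mean has the exact order $n^{(b-a-1)/2}$ in probability. In particular, the sample mean is weakly consistent if and only if $b<1+a$.
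\item For fixed $\lambda\geq2$, with probability at least $1-e^{-\lambda}$ we have $|\widehat\mu_n-\mu|=O(n^{-\gamma})$, uniformly in $b$ and $s$, where
\[
\gamma=\min\left\{\frac12,\ \frac{(1+a)(r-1)}{2r},\ a(r-1)\right\}.
\]
\item If $a>1/(r-1)$, then $\sqrt n(\widetilde\mu_n-\mu)\stackrel{w}{\rightarrow}N(0,1)$.
\end{enumerate}
\end{thm}

\begin{proof}
The variance $s_n^2$ of $\sum_{k=1}^nX_k$ is asymptotic to a positive multiple of $n^{1+b-a}$. Hence $\max_{k\leq n}\sigma_k^2/s_n^2=O(n^{a-1})\to0$. Under this condition, Theorem 4.4 of Berckmoes and Molenberghs (2015) states that $\frac{n}{s_n}(\overline X_n-\mu)\stackrel{w}{\rightarrow}N(0,1)$, which gives (1). The level of contamination is $O(n^{-a})$, so (2) and (3) follow from Theorems \ref{thm:upper} and \ref{thm:AN}.
\end{proof}

For instance, take $a=1/2$ and $b=2$. The error of the sample mean grows like $n^{1/4}$. With two moments, the bound for arbitrary outliers is $n^{-1/4}$, whereas $\widehat\mu_n$ achieves $n^{-3/8}$. With four moments, the bound for arbitrary outliers is $n^{-3/8}$, whereas $\widetilde\mu_n$ has the same normal limit as the mean of an uncontaminated sample.

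\section{Open questions}

{\bf Question 1.} Our lower bounds use unbounded inflation factors. What is the minimax error if an upper bound on the $\sigma_k$, possibly growing with $n$, is known? The answer would show exactly when the sample mean stops being optimal.

\medskip

{\bf Question 2.} For fixed $\theta$ and $u$, the minimization over $G$ in $\Gamma_n$ is a convex problem, but we have no efficient method for the supremum over $u$ in high dimension. Can the rate (\ref{eq:rate}) be attained in polynomial time, at least for $r=2$? Can it be attained without knowledge of $r$?

\medskip

{\bf Question 3.} The shape in Theorem \ref{thm:atoms} is concentrated near a single point. Which rates occur between this extreme and the case of a bounded density, for instance for nondegenerate lattice distributions?

\section*{References}

{\small
\begin{list}{}{\leftmargin=1.5em\itemindent=-1.5em\itemsep=1pt}
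\item Berckmoes, B., and Molenberghs, G. (2015). On the asymptotic behavior of the contaminated sample mean. arXiv:1502.07181.
\item Compton, S., and Valiant, G. (2024). Near-optimal mean estimation with unknown, heteroskedastic variances. \emph{Proc.\ STOC 2024}. arXiv:2312.02417.
\item Devroye, L., Lattanzi, S., Lugosi, G., and Zhivotovskiy, N. (2023). On mean estimation for heteroscedastic random variables. \emph{Ann.\ Inst.\ H.\ Poincar\'e Probab.\ Statist.} 59, 1--20.
\item Diakonikolas, I., Iakovidis, G., Kane, D. M., and Liu, S. (2026). Sample complexity bounds for robust mean estimation with mean-shift contamination. arXiv:2602.22130.
\item Donoho, D. L., and Liu, R. C. (1988). The ``automatic'' robustness of minimum distance functionals. \emph{Ann.\ Statist.} 16, 552--586.
\item Gasper, G., and Rahman, M. (2004). \emph{Basic Hypergeometric Series}, 2nd ed. Cambridge University Press.
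\item Han, Y., Shetty, A., and Shkrob, J. (2026). An empirical Bayes perspective on heteroskedastic mean estimation. arXiv:2603.13499.
\item Huber, P. J. (1964). Robust estimation of a location parameter. \emph{Ann.\ Math.\ Statist.} 35, 73--101.
\item Kotekal, S., and Gao, C. (2025). Optimal estimation of the null distribution in large-scale inference. \emph{IEEE Trans.\ Inform.\ Theory} 71.
\item Ledoux, M., and Talagrand, M. (1991). \emph{Probability in Banach Spaces}. Springer.
\item Liang, Y., and Yuan, H. (2020). Learning entangled single-sample Gaussians in the subset-of-signals model. \emph{Proc.\ COLT 2020}.
\item Lugosi, G., and Mendelson, S. (2021). Robust multivariate mean estimation: the optimality of trimmed mean. \emph{Ann.\ Statist.} 49, 393--410.
\item Massart, P. (2000). About the constants in Talagrand's concentration inequalities for empirical processes. \emph{Ann.\ Probab.} 28, 863--884.
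\item Minsker, S. (2018). Uniform bounds for robust mean estimators. arXiv:1812.03523.
\item Oliveira, R. I., Orenstein, P., and Rico, Z. F. (2025). Finite-sample properties of the trimmed mean. arXiv:2501.03694.
\item Oliveira, R. I., Rico, Z. F., and Thompson, P. (2026). The optimization landscape of robust high-dimensional mean estimation: stability, moment adaptation, and mirror descent reweighting. arXiv:2611.14966.
\item Pensia, A., Jog, V., and Loh, P.-L. (2022). Estimating location parameters in sample-heterogeneous distributions. \emph{Inf.\ Inference} 11, 959--1036.
\item Schuster, E. F., and Narvarte, J. A. (1973). A new nonparametric estimator of the center of a symmetric distribution. \emph{Ann.\ Statist.} 1, 1096--1104.
\item Tukey, J. W. (1960). A survey of sampling from contaminated distributions. In \emph{Contributions to Probability and Statistics}, 448--485. Stanford University Press.
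\item van der Vaart, A. W., and Wellner, J. A. (1996). \emph{Weak Convergence and Empirical Processes}. Springer.
\end{list}
}

\end{document}
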